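# Closed-form representations of disjunctive convex sets: the perspective formulation has the fewest variables for generic exponential constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perspective formulation describes the convex hull of an $m$-term disjunction in $\mathbb R^n$, together with its indicator variables, using $(m-1)n$ additional continuous variables. We prove that this number cannot be lowered, even by one, when $n\ge2$ and each term is a convex body defined by a sum of at least $3n+3$ exponentials with algebraically independent exponent coefficients. The independence condition holds for almost all data. The bound applies to every exact formulation in closed form, convex or not and of any finite length. Such a formulation may use real constants, logical connectives, integer variables, and elementary or Pfaffian functions. On the same instances, the variables of the $\varepsilon$-approximate formulation of Furman, Sawaya and Grossmann cannot be reduced without changing its relaxation. The proof rests on Ax's theorem on the transcendence of exponentials.

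**Keywords:** disjunctive convex sets; perspective function; extended formulations; Pfaffian functions; MINLP

## 1. Introduction

Choices between convex operating regions are a basic ingredient of mixed-integer nonlinear programming (MINLP). The strongest general way to model such a choice copies every variable for every alternative. These copies are the main cost of the method, and much work has gone into removing them in special cases. In this paper, we determine how many of them are needed in the worst case.

Let $C_j=\{x\in\mathbb R^n\mid g_j(x)\le0\}$, $j=1,\dots,m$, be nonempty compact sets defined by convex functions, and let $F=\bigcup_jC_j$. With $\Delta$ the unit simplex in $\mathbb R^m$, the convex hull of the disjunction together with its indicator variables is

$$H=\Big\{(x,\lambda)\ \Big|\ \lambda\in\Delta,\ x\in\textstyle\sum_j\lambda_jC_j\Big\}.$$

Its projection onto the $x$ space is $\operatorname{conv}F$.

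**Theorem 1** (Ceria and Soares [5]; see also [2,20]). *A point $(x,\lambda)$ with $\lambda\in\Delta$ belongs to $H$ if and only if $x=\sum_j\nu_j$, where for every $j$*

$$\big[\lambda_j>0,\ \ \lambda_jg_j(\nu_j/\lambda_j)\le0\big]\quad\text{or}\quad\big[\lambda_j=0,\ \ \nu_j=0\big].\tag{1}$$

After $\nu_m$ is substituted out, this formulation has $(m-1)n$ variables besides $(x,\lambda)$. Furman, Sawaya and Grossmann [9] made it usable in ordinary modeling languages by replacing (1), for $0<\varepsilon<1$, with

$$t_j\,g_j(\nu_j/t_j)-\varepsilon g_j(0)(1-\lambda_j)\le0,\qquad t_j=(1-\varepsilon)\lambda_j+\varepsilon.\tag{2}$$

They assess reformulations by six criteria: equivalence, generality, robustness, ease of implementation, tightness, and staying in the original space. Their method meets the first five, and none of those they compare meets all six. This raises the question of whether better formulas could give the same relaxation with fewer variables.

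We show that in general they cannot. Consider the constraints of geometric programming,

$$g_j(x)=\sum_{i=1}^Mc_{ji}\exp(a_{ji}\cdot x)-1,\qquad c_{ji}>0,\quad a_{ji}\in\mathbb R^n.\tag{3}$$

We call the data *admissible* if, for every $j$, the origin is interior to $\operatorname{conv}\{a_{j1},\dots,a_{jM}\}$ and $\min g_j<0$. Each $C_j$ is then a convex body. We call the data *generic* if the $mMn$ entries of the $a_{ji}$ are algebraically independent over $\mathbb Q$. This excludes a set of measure zero and places no condition on the $c_{ji}$.

A *closed-form formulation* of $P\subseteq\mathbb R^d$ with $k$ additional variables is a closed-form subset of $\mathbb R^d\times\mathbb R^k$ whose projection is $P$. Closed-form sets are defined in Section 3. They include all finite logical combinations of equations and inequalities written with arithmetic, algebraic functions, exponentials, logarithms, real powers, trigonometric functions, the error function and Lambert's function. Auxiliary integer variables are allowed and are not counted.

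**Theorem 2.** *Let $n,m\ge2$ and $M\ge3n+3$, and let the data in (3) be admissible and generic.*

*(a) The least number of additional variables in a closed-form formulation of $H$ is exactly $(m-1)n$.*

*(b) Suppose that $P\supseteq H$ has a closed-form formulation with fewer additional variables. Then for every $\lambda\in\Delta$ with positive entries and almost every $u\in\mathbb R^n$,*
$$\sup\{u\cdot x\mid(x,\lambda)\in P\}>\max\{u\cdot x\mid(x,\lambda)\in H\}.$$

*(c) Suppose that a supporting hyperplane of $\operatorname{conv}F$ touches exactly $m'$ of the sets $C_j$, at affinely independent points, with $2\le m'\le n-1$. Then every closed-form formulation of $\operatorname{conv}F$ has at least $(m'-1)n$ additional variables.*

In (c), every continuous variable other than $x$ is counted. Thus for $m'=m$, at most $m-1$ of the $(m-1)(n+1)$ variables of Theorem 1 can be saved.

Section 2 reviews related work. Section 3 proves Theorem 2. Section 4 treats formulation (2), rational data and examples, and Section 5 concludes.

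## 2. Literature Review

One line of work removes the copies by exploiting structure. Günlük and Linderoth [11] treat the union of a point and a convex set. Hijazi et al. [13] and Bonami et al. [4] treat on/off constraints with monotonicity properties. Kılınç-Karzan and Yıldız [16] study two-term disjunctions on the second-order cone. Vielma [21] unifies several such constructions through the set $H$, known as the Cayley embedding. Conic hull reformulations [3,12] remove the need for $\varepsilon$ but keep the copies.

A second line proves lower bounds. The closest result we know is that of Conforti, Di Summa and Faenza [6]. They construct two polytopes for which every linear formulation of the hull of polynomial size needs $\Omega(n)$ additional variables, and they obtain $\Omega(n/\log n)$ for approximations. Their argument counts faces. It needs the restriction on size, since listing all facets removes every additional variable. More generally, by the Tarski–Seidenberg theorem, the hull of semialgebraic sets always has a closed-form description in the original space.

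A third line concerns elimination with transcendental functions. Van den Dries [7], using an example of Osgood, and Gabrielov [10] show that variables cannot always be eliminated completely from exponential systems. We are not aware of earlier work that determines the number that must remain for a disjunctive hull. Table 1 compares these results.

**Table 1: Lower bounds on the number of additional variables**

| Source | Sets described | Formulations | Size allowed | Bound |
|---|---|---|---|---|
| [6] | hull of two polytopes | linear | polynomial | $\Omega(n)$ |
| [7,10] | particular projections | exponential | any | at least one |
| Theorem 2(a) | $H$ for generic data (3), $M\ge3n+3$ | closed form | any | exactly $(m-1)n$ |

Our tools have a long history. The use of differentials is due to Ax [1] and Rosenlicht [19], and Rosenlicht [18] applied differential algebra to the explicit solvability of equations. Our chains are Khovanskii's Pfaffian chains [15], with rational right-hand sides allowed. The quantity tracked in our proof adapts the predimension used for exponential fields; see Kirby [17] and Jaoui and Kirby [14].

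## 3. The Number of Variables in a Closed-Form Formulation

A boundary point of the hull is a combination of contact points, one in each term. We show that a formulation must in effect produce all $mn$ coordinates of these points, and that only its $n+k$ variables can supply them.

A *chain* on an open set $G\subseteq\mathbb R^d$ is a sequence of real analytic functions $f_1,\dots,f_s$ satisfying

$$\partial f_i/\partial z_l=R_{il}(z,f_1,\dots,f_i),\tag{4}$$

where the $R_{il}$ are real rational functions whose denominators do not vanish at these arguments. A *basic set* is the common zero set in $G$ of finitely many polynomials in $(z,f_1,\dots,f_s)$. A *closed-form set* is a countable union of basic sets. Strict inequalities are absorbed into $G$. The Appendix checks that this definition covers the formulations described in Section 1.

Throughout this section, the hypotheses of Theorem 2 hold. For a unit vector $u$, let $p_j(u)$ maximize $u\cdot x$ over $C_j$. Since $g_j$ has a positive definite Hessian, $p_j$ is an analytic diffeomorphism from the sphere onto $\partial C_j$. We consider the points

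$$x=\sum_jt_j\,p_j(u)$$

as a function on a manifold $B$ of dimension $n-1$, in two cases.

- **Case A.** The $t_j$ are positive constants and $B$ is the unit sphere. Put $e=0$.
- **Case B.** Here $m\le n-1$, and at some $u_0$ the points $p_j(u_0)$ are affinely independent and have equal values $u_0\cdot p_j(u_0)$. The equations $u\cdot p_j(u)=u\cdot p_1(u)$ have the independent gradients $p_j-p_1$, which are tangent to the sphere. They define a manifold $\Sigma$ of dimension $n-m$ near $u_0$, on which the $p_j$ stay affinely independent. Let $B$ consist of the pairs $(u,t)$ with $u\in\Sigma$ and $t\in\Delta$ positive. Put $e=m-1$.

In both cases, $u$ has Jacobian rank $n-1-e\ge1$ on $B$.

**Proposition 1.** *Let $Q\subseteq\mathbb R^n\times\mathbb R^k$ be a closed-form set. Let $B^*$ be the set of $b\in B$ such that $x(b)$ lies in the projection of $Q$ and maximizes $u(b)\cdot x$ over that projection. If $B^*$ is not a null set, then $k\ge(m-1)n$.*

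The proof uses six lemmas. We assume from now on that $B^*$ is not null.

**Lemma 1.** *There are a connected coordinate domain $B'\subseteq B$, with $B'\cap B^*$ not null, and an analytic map $w:B'\to\mathbb R^k$ such that $z=(x,w)$ takes its values in a single basic set contained in $Q$.*

*Proof:* For each of the countably many basic sets making up $Q$, the pairs $(b,w)$ with $(x(b),w)$ in that set form a locally analytic set. Such a set is a countable union of analytic manifolds. The projections of all these manifolds cover $B^*$. By Sard's theorem, almost every point of $B^*$ is the image of a point at which one of the projections is a submersion. It therefore lies in the domain of a local analytic section. Countably many such domains suffice, so one of them meets $B^*$ in a set that is not null. ■

Replace $B$ by $B'$, and let $f_1,\dots,f_s$ be the chain of this basic set, evaluated at $z$. Let $\mathcal M$ be the fraction field of the real analytic functions on $B$. The letter $D$ denotes any of its $n-1$ coordinate derivations. Their common field of constants is $\mathbb R$.

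Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb R$. These record algebraic relations only: $d\varphi_1,\dots,d\varphi_r$ are linearly independent exactly when $\varphi_1,\dots,\varphi_r$ are algebraically independent over $\mathbb R$. For a field $\mathbb R\subseteq L\subseteq\mathcal M$, let $\Omega(L)$ be the span of the $d\varphi$ with $\varphi\in L$. Then $d\psi\in\Omega(L)$ exactly when $\psi$ is algebraic over $L$.

Each $D$ acts on $\Omega$ and pairs with it by

$$D(\varphi\,d\psi)=(D\varphi)\,d\psi+\varphi\,d(D\psi),\qquad\langle\varphi\,d\psi,D\rangle=\varphi\,D\psi.$$

A subspace is *stable* if every $D$ maps it into itself. We write $\Omega^\circ$ for the forms that pair to zero with every $D$. We use two published results.

**Ax's theorem** [1, Theorem 3]. *Suppose that $v_1,\dots,v_r\in\mathcal M$ are $\mathbb Q$-linearly independent modulo $\mathbb R$, and that nonzero $y_i\in\mathcal M$ satisfy $Dy_i=y_iDv_i$ for all $D$. Then the transcendence degree of $\mathbb R(v,y)$ over $\mathbb R$ is at least $r+\operatorname{rank}(Dv_i)$.*

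**Rosenlicht's lemma** [19, Proposition 4]. *Let $\gamma_1,\dots,\gamma_r\in\mathbb R$ be $\mathbb Q$-linearly independent. If $\sum_l\gamma_l\,d\varphi_l/\varphi_l+d\psi\in\Omega(L)$, then $\psi$ and all $\varphi_l$ are algebraic over $L$.*

We first express optimality in terms of differentials. Put

$$\omega_i=df_i-\sum_lR_{il}\,dz_l,\qquad N_i=\operatorname{span}(\omega_1,\dots,\omega_i).$$

**Lemma 2.** *Each $N_i$ is a stable subspace of $\Omega^\circ$, and $u\cdot dx\in N_s$.*

*Proof:* For $\varphi$ analytic on $G$, put $\omega(\varphi)=d(\varphi(z))-\sum_l\partial_l\varphi(z)\,dz_l$. The chain rule gives $\omega(\varphi)\in\Omega^\circ$, and symmetry of second derivatives gives

$$D\omega(\varphi)=\sum_l(Dz_l)\,\omega(\partial_l\varphi).$$

By (4), $\omega(\partial_lf_i)=\sum_{h\le i}(\partial R_{il}/\partial f_h)\,\omega_h$. This proves the first assertion.

Suppose that $u\cdot dx\notin N_s$. Put $Z=(z,f_1,\dots,f_s)$ and $L=\mathbb R(Z)$. The $\omega_i$ have coefficients in $L$, so the functionals on $\Omega(L)$ that vanish on $N_s$ are spanned by derivations of $L$ over $\mathbb R$. Hence some such derivation $\delta$ satisfies

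$$\delta f_i=\sum_lR_{il}\,\delta z_l\quad\text{for all }i,\qquad u\cdot\delta x\ne0.$$

Write $\delta Z=\Phi(Z)$ for a rational vector field $\Phi$. In the polynomial ring with the denominators of $\Phi$ and of the $R_{il}$ inverted, let $\mathfrak p$ be the ideal of elements vanishing at $Z$. It is finitely generated, and differentiation along $\Phi$ preserves it.

For almost every $b$, these denominators and $u\cdot\delta x$ are nonzero at $b$. Along the integral curve of $\Phi$ through $Z(b)$, the generators of $\mathfrak p$ satisfy a homogeneous linear differential system with zero initial values. They therefore vanish.

The ideal $\mathfrak p$ contains $\Phi_{f_i}-\sum_lR_{il}\Phi_{z_l}$. By uniqueness for ordinary differential equations, the last $s$ coordinates of the curve remain the values of the chain at its $z$ coordinates. The ideal also contains the equations of the basic set. Thus the $z$ coordinates stay in $Q$ for small positive and negative times, while $u(b)\cdot x$ has nonzero derivative. So $b\notin B^*$ for almost every $b$, a contradiction. ■

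Next, we describe the algebraic relations among the contact points. Put $v_{ji}=a_{ji}\cdot p_j$ and $y_{ji}=c_{ji}\exp v_{ji}$. The optimality conditions are

$$\sum_iy_{ji}=1,\qquad\sum_iy_{ji}a_{ji}=\mu_ju,\qquad\mu_j>0.\tag{5}$$

Let $I$ be the set of the $mM$ pairs $(j,i)$. For $\xi\in\mathcal M^I$, define

$$X(\xi)=\sum\xi_{ji}\,dv_{ji},\qquad Y(\xi)=\sum\xi_{ji}\frac{dy_{ji}}{y_{ji}},\qquad E(\xi)=Y(\xi)-X(\xi).$$

Also put $A\xi=(\sum_i\xi_{ji}a_{ji})_j\in\mathcal M^{mn}$, so that $X(\xi)=A\xi\cdot dp$. For a subspace $V\subseteq\mathbb Q^I$, we write $V_{\mathbb R}$ and $V_{\mathcal M}$ for its spans over these fields, and $X(V)$, $Y(V)$, $E(V)$ for the images of $V_{\mathcal M}$.

The *support* of $\xi$ is the set of $j$ whose block $(\xi_{ji})_i$ is nonzero. We write $\xi_S$ for the restriction to the blocks in $S$. Expand $\xi=\sum_l\gamma_lr_l$, where the $\gamma_l$ form a basis of the $\mathbb Q$-span of its entries and $r_l\in\mathbb Q^I$. Then $R(\xi)=\operatorname{span}_{\mathbb Q}(r_l)$ is the smallest $V$ with $\xi\in V_{\mathcal M}$. Its dimension, denoted $\operatorname{rk}\xi$, is the number of $\gamma_l$. Its projection onto the blocks in $S$ is $R(\xi_S)$.

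Direct differentiation gives $E(\xi)\in\Omega^\circ$ and $DE(\xi)=E(D\xi)$. A subspace of $\mathcal M^I$ preserved by every $D$ has a real basis, as one sees by differentiating its reduced echelon basis. Hence

$$N\text{ stable}\ \Longrightarrow\ E^{-1}(N)\text{ is spanned by vectors in }\mathbb R^I.\tag{6}$$

For real $\kappa=\sum_l\gamma_lr_l$, we may rescale so that the $r_l$ are integral. Rosenlicht's lemma, applied to the monomials $y^{r_l}$, then gives

$$E(\kappa)\in\Omega(L)\ \Longrightarrow\ Y(R(\kappa))\subseteq\Omega(L)\ \text{ and }\ X(\kappa)\in\Omega(L).\tag{7}$$

Let $\Xi\subseteq\mathcal M^I$ consist of the vectors

$$\xi_{ji}=y_{ji}(\theta_j+a_{ji}\cdot\eta_j),\qquad u\cdot\eta_j=0,\qquad\sum_j\mu_j\eta_j=0,$$

where $\theta_j\in\mathcal M$ and $\eta_j\in\mathcal M^n$. Applying $d$ to (5) shows that $\Xi\subseteq\ker Y$. By genericity, any $n+1$ of the vectors $(1,a_{ji})$ in one block are independent. Consequently, the elements of $\Xi$ supported in a nonempty set $S$ form a space of dimension

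$$|S|+(|S|-1)(n-1)=(|S|-1)n+1.$$

Put $\sigma=\dim\ker Y-\dim\Xi$. We will show that $\sigma=0$.

**Lemma 3.** *Let $S$ be a nonempty set of blocks.*

*(a) If $\kappa_{ji}=a_{ji}\cdot q_j$, with $q_j\in\mathbb R^n$ nonzero for $j\in S$, then $\operatorname{rk}\kappa_S\ge|S|(M-n)$.*

*(b) If $\kappa\in\mathbb R^I$ has support $S$ and $A\kappa=0$, then $\operatorname{rk}\kappa\ge n|S|+1$.*

*(c) If $\xi\in\Xi$ and its support contains $S$, then $\operatorname{rk}\xi_S\ge|S|(M-2n-1)+n-1-\sigma$.*

*Proof:* (a) Each $a_{ji}$ with $j\in S$ is a rational function of $q_j$, $\kappa_{ji}$ and $n-1$ of its own coordinates. Comparing transcendence degrees over $\mathbb Q$ gives

$$|S|Mn\le|S|n+\operatorname{rk}\kappa_S+|S|M(n-1).$$

(b) Scale $\kappa$ so that one entry is $1$. Then $\mathbb Q(\kappa)$ has transcendence degree at most $\operatorname{rk}\kappa-1$. In each block of $S$, the equation $A\kappa=0$ expresses one vector $a_{ji}$ through $\kappa$ and the others. Hence $n|S|\le\operatorname{rk}\kappa-1$.

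(c) The elements of $\ker Y$ supported in $S$ form a space of dimension at most $(|S|-1)n+1+\sigma$. So the $y_{ji}$ with $j\in S$ have transcendence degree at least $|S|(M-n)+n-1-\sigma$ over $\mathbb R$.

Suppose that $\theta_j+a_{ji}\cdot\eta_j$ vanishes for $n_j$ indices $i$. Then $n_j\le n$, and $(\theta_j,\eta_j)$ has transcendence degree at most $n+1-n_j$. For all other indices, $y_{ji}$ is a rational function of $\xi_{ji},\theta_j,\eta_j$. The same transcendence degree is therefore at most $\operatorname{rk}\xi_S+|S|(n+1)$. ■

Let $\Lambda=\{r\in\mathbb Q^I\mid r\cdot v\text{ is constant}\}$. Since $r\cdot v$ is constant exactly when the corresponding monomial in $y$ is, we have $\Lambda=\mathbb Q^I\cap\ker Y$. Let $U$ be the span of the differentials of all coordinates of $t$, $p$ and $y$. It contains those of $x$.

**Lemma 4.** *We have $\Lambda=0$ and $\ker Y=\Xi$. The map $E$ is injective, and*

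$$U\cap\Omega^\circ=E(\mathcal M^I),\qquad\dim U-\dim Y(\mathcal M^I)=mn.\tag{8}$$

*Proof:* We first show that $A$ is injective on $\Lambda_{\mathbb R}$. Otherwise, choose a nonzero $\kappa\in\Lambda_{\mathbb R}\cap\ker A$ of least rank, with support $S$. A hyperplane $V$ of $R(\kappa)\subseteq\Lambda$ has dimension at least $n|S|$ by Lemma 3(b). By minimality, $A$ is injective on $V_{\mathbb R}$, so it maps $V_{\mathbb R}$ onto all $n|S|$ coordinates belonging to $S$. Then $p_j$ is constant for $j\in S$, which is impossible because $u$ is not constant.

Put $\rho=\dim\Lambda$. In Case A, let $T=0$. In Case B, let $T=\{(\beta_ju)_j\mid\beta_j\in\mathcal M,\ \sum_j\beta_j=0\}$. Thus $\dim T=e$. Put $\tau=\dim(A\Lambda_{\mathcal M}\cap T)$.

Every vector of $A\Lambda_{\mathcal M}+T$ gives a linear relation among the coordinates of $dp$ modulo $Y(\mathcal M^I)$. For $T$, this follows by applying $d$ to $u\cdot(p_j-p_1)=0$, since $u$ is algebraic over $\mathbb R(y)$ by (5). Hence

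$$\operatorname{trdeg}\mathbb R(p,y)\le\big[mM-(m-1)n-1-\sigma\big]+\big[mn-\rho-e+\tau\big].\tag{9}$$

Ax's theorem, applied to $mM-\rho$ of the $v_{ji}$, bounds the left side below by $mM-\rho+n-1-e$. Therefore $\sigma\le\tau\le e\le n-2$.

Suppose that $\rho>0$. The space $T$ contains no nonzero real vector, because $u$ is not constant. So $\sigma\le\tau<\rho$. Since $\Lambda_{\mathcal M}\subseteq\ker Y$, there is a nonzero $\xi\in\Lambda_{\mathcal M}\cap\Xi$, with support $S$, say. Injectivity of $A$ on $R(\xi)_{\mathbb R}$ gives $\operatorname{rk}\xi\le n|S|$, contradicting Lemma 3(c). Thus $\rho=\tau=\sigma=0$.

Now (6), with $N=0$, and (7), with $L=\mathbb R$, show that $E$ is injective. The differentials of $t$ span $e$ dimensions, so (9) gives $\dim U\le mM+n-1$. Pairing with the derivations maps $U$ onto $\mathcal M^{n-1}$, because $(p_1,t)$ is an immersion. The kernel contains $E(\mathcal M^I)$, of dimension $mM$. So this is the whole kernel and $\dim U=mM+n-1$. Since $\dim Y(\mathcal M^I)=mM-(m-1)n-1$, we obtain (8). ■

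The next lemma says that a relation among the exponentials of a term cannot appear until the contact point of that term is already determined.

**Lemma 5.** *Let $V\subseteq V'\subseteq\mathbb Q^I$ with $\dim V'/V\le2$, and let $\xi\in V'_{\mathcal M}\cap\ker Y$. Then $X(V)$ contains every coordinate of $dp_j$ for each $j$ in the support of $\xi$. In particular, $X(R(\xi))\subseteq X(V)$.*

*Proof:* If the assertion fails for $j_0$, there is $q\in\mathbb R^{mn}$ orthogonal to $AV$ with $q_{j_0}\ne0$. Put $\kappa_{ji}=a_{ji}\cdot q_j$. Then $R(\kappa)\subseteq V^\perp$ and $R(\xi)\subseteq V'$. The scalar product between these two spaces therefore has rank at most $2$.

This product involves only the blocks in the intersection $S$ of the two supports, which contains $j_0$. By Lemmas 3 and 4, its rank is at least

$$\operatorname{rk}\kappa_S+\operatorname{rk}\xi_S-|S|M\ \ge\ |S|(M-3n-1)+n-1\ \ge\ 3,$$

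a contradiction. ■

Call $V$ *saturated* if $r\in\mathbb Q^I$ and $Y(r)\in Y(V)$ imply $r\in V$. The zero space is saturated by Lemma 4.

**Lemma 6.** *(a) For any subspace $V\subseteq\mathbb Q^I$ and any $r\in\mathbb Q^I$, if $Y(r)\in Y(V)$ then $X(r)\in X(V)$.*

*(b) Let $V$ be saturated and $V\subseteq V'$. Put $h=\dim V'/V$ and $\alpha=\dim X(V')-\dim X(V)$. Then*
$$\dim Y(V')-\dim Y(V)\ge\min(h,\alpha+1).$$

*Proof:* (a) There is $\xi\in(r+V_{\mathcal M})\cap\ker Y$. Then $r\in V+R(\xi)$, and Lemma 5 applies with $V'=V+\mathbb Qr$.

(b) We claim that $V+\mathbb Qr$ is saturated whenever $V$ is saturated and $X(r)\notin X(V)$. Otherwise, there are $r'\in\mathbb Q^I$ and a vector $\xi\in\ker Y$ that lies in $(V+\mathbb Qr+\mathbb Qr')_{\mathcal M}$ but not in $(V+\mathbb Qr)_{\mathcal M}$. By Lemma 5, $r\notin V+R(\xi)$. Hence $V+R(\xi)=V+\mathbb Qr''$ for some $r''\notin V$. Now $Y(\xi)=0$ gives $Y(r'')\in Y(V)$, a contradiction.

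Adjoin to $V$, one at a time, $\alpha$ vectors of $V'$ whose images under $X$ are independent modulo $X(V)$. Each resulting space is saturated, and each step raises the dimension of the image under $Y$. If $h>\alpha$, adjoining one more vector raises it again. ■

*Proof of Proposition 1:* For $i=0,\dots,s$, we construct three objects:

- a finitely generated extension $L\subseteq\mathcal M$ of $\mathbb R(z,f_1,\dots,f_i)$;
- a stable space $N$ with $N_i\subseteq N\subseteq\Omega(L)\cap\Omega^\circ$;
- a saturated space $V\subseteq\mathbb Q^I$.

They will satisfy

$$N\cap U=E(V),\qquad X(V)+Y(V)\subseteq\Omega(L),\tag{10}$$

$$\dim\Omega(L)-\dim N+\dim V-\dim Y(V)\le n+k.\tag{11}$$

For $i=0$, take $L=\mathbb R(z)$, $N=0$ and $V=0$.

Given such objects for $i-1$, put $L'=L(f_i)$ and $N'=N+\mathcal M\omega_i$. The space $N'$ is stable by Lemma 2, and $\Omega(L')=\Omega(L)+\mathcal M\omega_i$. Thus $\dim\Omega(L')/N'\le\dim\Omega(L)/N$. If $N'\cap U=N\cap U$, we take $(L',N',V)$.

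Otherwise, (6) and (8) give $N'=N+\mathcal ME(\kappa)$ for a real vector $\kappa\notin V_{\mathbb R}$. Put $V'=V+R(\kappa)$. By (7) and (10), $\Omega(L')$ contains $Y(V')$ and $X(\kappa)$. Define

$$V^+=\{r\in\mathbb Q^I\mid Y(r)\in Y(V')\},\qquad L^+=L'(r\cdot v:r\in V^+),\qquad N^+=N+E(V^+).$$

The space $V^+$ is saturated, $Y(V^+)=Y(V')$, and $X(V^+)=X(V')$ by Lemma 6(a). Hence $\Omega(L^+)=\Omega(L')+X(V')$. The space $N^+$ is stable, contains $N'$, and lies in $\Omega(L^+)\cap\Omega^\circ$. Since $E(V^+)\subseteq U$, condition (10) holds for the new objects, and

$$\dim N^+-\dim N=\dim V^+-\dim V.\tag{12}$$

Let $h$ and $\alpha$ be as in Lemma 6(b). Put $\iota=0$ if $X(\kappa)\in X(V)$, and $\iota=1$ otherwise. Then

$$\dim\Omega(L^+)-\dim\Omega(L)\le1+\alpha-\iota.$$

Always $\alpha\le h$, and $\alpha\le h-1$ when $\iota=0$. In either case, Lemma 6(b) gives

$$\dim Y(V^+)-\dim Y(V)\ge1+\alpha-\iota.$$

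Together with (12), these inequalities show that (11) is preserved. This completes the construction.

Consider the objects for $i=s$. The vector $\zeta_{ji}=t_jy_{ji}/\mu_j$ lies in $\Xi$, and every block is in its support. In both cases $\sum_j(u\cdot p_j)\,dt_j=0$, so (5) gives

$$u\cdot dx=\sum_jt_j\,u\cdot dp_j=X(\zeta)=-E(\zeta).$$

By Lemma 2, (10) and the injectivity of $E$, we have $\zeta\in V_{\mathcal M}$. Lemma 5, with $V'=V$, shows that $X(V)$ contains all coordinates of $dp$.

Let $W$ be spanned by $X(V)$, $Y(V)$ and the coordinates of $dx$. It also contains those of $dt$: they vanish in Case A, and in Case B this follows from the affine independence of the $p_j$. Hence $W+Y(\mathcal M^I)=U$. Moreover, $W\subseteq\Omega(L)$ and $W\cap N=E(V)$, so $\dim\Omega(L)-\dim N\ge\dim W-\dim V$. Finally, (11) and (8) give

$$n+k\ \ge\ \dim W-\dim Y(V)\ \ge\ \dim U-\dim Y(\mathcal M^I)=mn.\qquad■$$

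*Proof of Theorem 2:* For (b), fix $\lambda$ in the formulation of $P$. The resulting closed-form set projects onto a set containing $\sum_j\lambda_jC_j$. In Case A with $t=\lambda$, the unit vectors for which the two optimal values agree form $B^*$. This set is null by Proposition 1.

Taking $P=H$ gives the lower bound in (a), and Theorem 1 gives the upper bound.

For (c), use Case B with the $m'$ touching sets. Shrink $\Sigma$ so that the other sets stay strictly below the corresponding hyperplanes. Then $B^*=B$ for every formulation of $\operatorname{conv}F$, and Proposition 1 applies. ■

## 4. Consequences and Illustrative Examples

Let $H_\varepsilon$ be the set of $(x,\lambda)$ with $\lambda\in\Delta$ and $x=\sum_j\nu_j$ for some $\nu_j$ satisfying (2).

**Proposition 2.** *Under the hypotheses of Theorem 2, for every $0<\varepsilon<1$, the least number of additional variables in a closed-form formulation of $H_\varepsilon$ is $(m-1)n$.*

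*Proof:* Formulation (2) attains this number. At a fixed positive $\lambda$, the section of $H_\varepsilon$ is $\sum_jt_jC_j'$, where

$$C_j'=\{g_j\le\gamma_j\},\qquad\gamma_j=\varepsilon(1-\lambda_j)g_j(0)/t_j.$$

If $g_j(o_j)<0$, convexity gives $g_j(\lambda_jo_j/t_j)<\gamma_j$. In particular, $\gamma_j>-1$. So $C'_j$ has the admissible generic data $a_{ji}$ and $c_{ji}/(1+\gamma_j)$, and Case A of Proposition 1 applies. ■

A general reformulation method must also handle rational data. If the length of its output is bounded in terms of $n$, $m$ and $M$, the lower bound persists.

**Proposition 3.** *Fix $n,m\ge2$, $M\ge3n+3$ and $\ell$. Consider formulations with at most $\ell$ symbols, built from continuous variables, arbitrary real constants, arithmetic, $\exp$, $\log$, comparisons and logical connectives. On an open dense set of admissible data of full measure, every such formulation of $H$ has at least $(m-1)n$ additional variables. In particular, this holds for a dense set of rational data.*

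*Proof:* Up to the values of the constants, there are finitely many such formulations with fewer variables. The admissible data for which one of them describes $H$, for some constants, form a set definable in the real exponential field. This set is null by Theorem 2. The real exponential field is o-minimal [22], so the closure of a definable set with empty interior has lower dimension [8]. Remove this closure. ■

The next result shows that neither genericity nor the condition on $M$ can be dropped from Theorem 2. It also shows that closed-form formulations can sometimes save almost all of the copies.

**Proposition 4.** *For admissible data with $M=n+1$, or with all $a_{ji}$ rational, $H$ has a closed-form formulation with $n$ additional variables, for every $m$.*

*Proof:* Choose $o_j\in\operatorname{int}C_j$ and put $p_j(w)=p_j(w/|w|)$. The set $H$ is described by $\lambda\in\Delta$, $|w|\le1$ and

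$$x=\sum_j\lambda_j\big((1-|w|)\,o_j+|w|\,p_j(w)\big),$$

with the last term omitted at $w=0$. It suffices to show that each $p_j$ is a closed-form function.

If the exponents are rational with common denominator $d$, then the coordinatewise exponential of $p_j(w)/d$ is a semialgebraic function of $w$, and the claim follows.

If $M=n+1$, let $\pi_i+b_i(z)$, with $b_i$ linear, be the barycentric coordinates of $z$ with respect to the $a_{ji}$. By (5), $y_{ji}=\pi_i+\mu b_i(w)$ for some $\mu>0$. Since $\sum_i\pi_ia_{ji}=0$,

$$\sum_i\pi_i\log(y_{ji}/c_{ji})=0.$$

The derivative of the left side in $\mu$ is $(1-\sum_i\pi_i^2/y_{ji})/\mu$, which is negative by the Cauchy–Schwarz inequality. Implicit differentiation shows that $\mu(w)$ is a chain of length one. The point $p_j$ is an affine function of the $\log y_{ji}$. ■

Explicit instances of Theorem 2 are easy to write down. Start with admissible rational data. Add a small nonzero rational multiple of $\exp\sqrt q$ to each entry of each $a_{ji}$, using a different prime $q$ every time. The result is generic by the Lindemann–Weierstrass theorem.

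For $n=2$ and $M=9$, Proposition 1 shows that the planar convex set $C_1+\dots+C_m$ needs exactly $2(m-1)$ additional variables. Thus no bound on the number of existential quantifiers suffices for exponential formulas, even for convex subsets of the plane.

Finally, the hypothesis of Theorem 2(c) holds for any disjunction of two disjoint terms when $n\ge3$. Their support functions agree in some direction, and the two contact points differ. More generally, translating a term changes only its coefficients $c_{ji}$. So for $n\ge3$ and any admissible generic data, suitable translates satisfy (c) with $m'=\min(m,n-1)$.

## 5. Conclusion

For generic disjunctions defined by sufficiently many exponentials, the perspective formulation has the fewest variables of any closed-form formulation of $H$. The same is true of the $\varepsilon$-approximate formulation and its own relaxation. If tightness means reproducing one of these relaxations, and ease of implementation means a closed-form model, then no general method meets all six criteria of [9].

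The results concern exact representation. Theorem 2(b) shows that a gap is present, but does not estimate its size. The results also give no bound for polyhedral or quadratic terms, and they do not cover formulations that use non-Pfaffian functions such as the gamma function. Natural next steps are to find the exact count for $n+1<M<3n+3$, and to close the gap of $m-1$ variables left by Theorem 2(c) when $m'=m$.

## Appendix. Formulations that are in closed form

Call a partial function *closed-form* if its domain is a countable union of basic sets, on each of which it agrees with a member of the chain.

Two chains can be concatenated on the intersection of their domains. A rational expression in a chain can be appended to it wherever it is defined. By the chain rule, a chain evaluated at members of another chain can be appended as well. Hence closed-form sets are closed under finite intersections and under fixing a variable, and closed-form functions are closed under arithmetic and composition.

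For a closed-form function $\varphi$, the condition $\varphi=0$ adds an equation to each basic set, while $\varphi>0$ and $\varphi<0$ shrink its open set. Finite logical combinations of comparisons therefore define closed-form sets. Projecting out integer variables produces a countable union.

Away from isolated points, the functions $\exp t$, $\log t$, $t^\gamma$, $\tan t$, $\arctan t$ and Lambert's function each satisfy an equation (4). The error function is the second member of a chain beginning with $\exp(-t^2)$. Sine and cosine are rational in $\tan(t/2)$. Exceptional points are treated as separate basic sets, on which the function is constant.

A semialgebraic function is piecewise a continuous simple root of a polynomial $P(z,\cdot)$. On each piece, it agrees locally with an analytic branch $f$ satisfying $\partial_lf=-P_{z_l}/P_f$. This covers absolute values, maxima, radicals and eigenvalues. In particular, formulations over linear, second-order, semidefinite, exponential and power cones are all in closed form.
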